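# Learning to Discover Greedily: Bounded and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that repeatedly plays generalized binary search with one user can learn the user's preference from the items it finds. Wen, Kveton and Bhamidipati showed that the greedy Bayesian algorithm for this task has scaled regret $O(\tau^{1/2+\delta})$ after $\tau$ interactions, following a start-up period that depends on the rarest item. We prove that, for the same algorithm and the same scale, the regret on $M$ items is $O(M^2/\ln M)$, uniformly in the horizon and the preference. No algorithm does better in the worst case. For large collections, the bound persists when an adversary changes the preference by up to a constant factor in every interaction.

## 1 Introduction

People often find a movie or a restaurant by answering a series of questions about its attributes. A system that knows what its user tends to want can ask fewer questions. In this paper, we study how much it costs to acquire this knowledge while serving the user.

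When the target item is drawn from a known distribution $\pi^*$, minimizing the expected number of questions is the problem of *generalized binary search (GBS)*. It is NP-hard to approximate within a factor $o(\ln M)$ on $M$ items [2]. The standard method is the greedy rule, which asks the question that splits the remaining probability most evenly. Its approximation ratio is $O(\ln(1/\pi^*_{\min}))$, where $\pi^*_{\min}$ is the smallest probability [4], and becomes $O(\ln M)$ when small probabilities are rounded up [9]. Li, Liang and Mussmann [10] gave a finer analysis that is tight for the uniform distribution.

Wen, Kveton and Bhamidipati [13] introduced the problem with unknown $\pi^*$, and proposed to run GBS on the posterior mean; see also [14]. Their Theorem 2 covers an exact solver and the greedy solver. For the greedy solver, it bounds the regret against $1-\ln\pi^*_{\min}$ times the optimal cost by $O(\tau^{1/2+\delta})$, for any $0<\delta<1/2$. The bound is linear in $\tau$ for at least the first $(\pi^*_{\min})^{-1/\delta}$ interactions.

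General results in online learning also apply. With an exact solver, they give regret of order $\sqrt\tau$ [5], or constant regret that depends on the gap between the best policies [7]. With an approximate solver, a different algorithm has scaled regret of order $\sqrt\tau$ [8]. The loss of the greedy rule under a wrong prior has been bounded by the $\ell_1$ error of that prior [3]. None of these bounds is uniform in both $\tau$ and $\pi^*$.

We improve the greedy case of Theorem 2 of [13], which is the case that runs in polynomial time. We bound the scaled regret independently of $\tau$ and $\pi^*$, and prove a matching worst-case lower bound for all algorithms. For large collections, we also relax the i.i.d. assumption and show that a small change to the algorithm removes $\pi^*_{\min}$ from the scale. We do not revisit the exact solver.

## 2 Model

The system has a set $\Phi$ of $M\ge3$ items and a pool $\mathcal Q$ of questions $q:\Phi\to\{\mathrm Y,\mathrm N\}$. Any two items differ on some question. A *policy* $T$ is a decision tree that identifies every item, and $N(T,x)$ is the number of questions it asks when the target is $x$. Without loss of generality, a policy never asks a question whose answer is already implied. Thus
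$$1\le N(T,x)\le D:=\min\{|\mathcal Q|,M\}.$$
For a distribution $\pi$, let $\mathrm{OPT}(\pi)=\min_T\sum_x\pi_xN(T,x)$. Let $U\le D$ be the value of $\mathrm{OPT}$ at the uniform distribution. For a vector $w$ and a set $S$, we write $w(S)=\sum_{x\in S}w_x$.

In interaction $t=0,1,\dots$, the user has a target $\phi_t$, whose conditional distribution given the past is $\nu_t$. In the *i.i.d. model* of [13], $\nu_t=\pi^*$ for all $t$. More generally, for $A\ge1$, we call the user *$A$-stable* if
$$\pi^*_x/A\le\nu_t(x)\le A\pi^*_x\qquad\text{for all }t\text{ and }x.$$
Within these limits, $\nu_t$ may depend arbitrarily on the past, including the system's behavior.

## 3 Bayesian learning algorithm

The prior is a Dirichlet distribution $\mathrm{Dir}(\alpha)$. If item $x$ has been the target $n_x$ times, the posterior mean is proportional to $\alpha+n$.

**Algorithm 1** Greedy Bayesian content discovery

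> **Input:** $\Phi$, $\mathcal Q$, prior parameter $\alpha$, and floor $\gamma\in\{0,M^{-2}\}$
>
> Set $n=0$
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Set $w_x=\alpha_x+n_x+\gamma t$ for all $x\in\Phi$.
> 2. Let $T_t$ be the policy that always asks a question splitting the $w$-weight of the remaining items most evenly, with ties broken arbitrarily.
> 3. Apply $T_t$, observe $\phi_t$, and increase $n_{\phi_t}$ by one.
>
> **end for**

With $\gamma=0$, this is the algorithm of [13] with the greedy solver. The optional floor follows the rounding idea of [9].

## 4 Performance of Bayesian learning algorithm

For a scale $C\ge1$, the cumulative scaled regret is
$$\mathbf{Reg}(\tau,C)=\sum_{t=0}^{\tau}r_t,\qquad r_t=\mathbb E\Big[\sum_x\nu_t(x)N(T_t,x)-C\cdot\mathrm{OPT}(\nu_t)\Big].$$
In the i.i.d. model, this is the definition of [13]. Otherwise, the benchmark uses the best policy for each interaction separately. We write
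$$L=1-\ln\pi^*_{\min},\qquad f(u)=\frac{u}{\ln(e+u)}.$$
Notice that $f(u)$ is increasing and $f(u)/u$ is decreasing.

**Theorem 1:** *For every $A\ge1$, there are constants $c(A)$ and $M_0(A)$ with the following property. If $1/A\le\alpha_x\le A$ for all $x$, then for every $\mathcal Q$, $\pi^*$ and $\tau$, Algorithm 1 satisfies*
$$\mathbf{Reg}(\tau,C)\le c(A)\,B,\qquad B:=M\ln M\cdot f\Big(\min\Big\{U,\ \frac{D\ln M}{C\ln D}\Big\}\Big),\tag{1}$$
*in each of these cases:*

*(a) $\gamma=0$, the targets are i.i.d., and $C\ge L$;*

*(b) $\gamma=0$, the user is $A$-stable, $M\ge M_0(A)$, and $C\ge L$;*

*(c) $\gamma=M^{-2}$, the user is $A$-stable, $M\ge M_0(A)$, and $C\ge\min\{L,\ 2+2\ln M\}$.*

Case (a) with $C=L$ is the setting of [13]. Every Dirichlet prior is covered for some $A$, and the uniform prior has $A=1$. Since $C\ge\ln M$ and $D\le M$, the bound (1) has three consequences for fixed $A$:

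- The regret is always $O(M^2/\ln M)$.
- It is $O(MU\ln M/\ln U)$. This is nearly linear in $M$ when a uniformly random item can be found with polylogarithmically many questions.
- For $C\le\sqrt D$, it is $O\big((\ln M/\ln D)^2\,MD/C\big)$. This is $O(MD/C)$ when $D=M^{\Omega(1)}$.

The constants that our proof gives for $c(A)$ and $M_0(A)$ are very large. Lemma 4 gives a fully explicit bound that is independent of $\tau$ but depends on $\pi^*_{\min}$.

The next theorem, stated in the i.i.d. model, shows that both the regret and the scale are tight.

**Theorem 2:** *(a) Let $M=2^\ell d$ for integers $\ell\ge0$ and $d\ge1$, and let $1+2\ln M\le C\le d/(20(\ell+1))$. There is a pool of $\ell+d$ questions on which every learning algorithm has*
$$\mathbf{Reg}(\tau,C)\ge\frac{Md}{800\,C}$$
*for some $\tau$ and some $\pi^*$ with $L=C$.*

*(b) For every $0<\eta<1$, there are $\mathcal Q$ and $\pi^*$ for which Algorithm 1 with $\gamma=0$ has $\mathbf{Reg}(\tau,(1-\eta)L)=\Omega(\tau)$.*

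Taking $\ell=0$ and $C=1+2\ln M$, we conclude that the minimax regret at scale $L$, over all pools, preferences and horizons, is $\Theta(M^2/\ln M)$. The greedy algorithm attains it, and unlimited computation does not help.

The proof of Theorem 1 divides each search into two phases. Once the target holds almost all the remaining weight, the greedy rule solves a set cover problem. We bound this phase for each target separately, and show that it leaves part of the budget $C\cdot\mathrm{OPT}$ unused. We then pay for the earlier phase out of this remainder.

The division into phases and the logarithmic gain in Lemma 3 follow ideas of [10]. The majority-path argument in Lemma 1 is classical, and Lemma 2(a) follows Slavík's analysis of set cover [12]. The main new step is Step 3 of Section 4.2, which passes from estimated to true probabilities by comparing the imbalance of each question with the estimation error of each item. We do not use the bound of [6] from which [13] took the scale $L$; a gap was later found in its proof [11].

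### 4.1 Greedy trees

Fix positive weights $w$, with total $W$ and minimum $w_{\min}$, and fix $0<\epsilon\le1/3$. A *node* is an internal node of the greedy tree, identified with its set $S$ of remaining items. Let $m(S)>0$ be the weight of its *light child*, the lighter of its two children, with ties broken arbitrarily. By the greedy choice, every question has a side of weight at most $m(S)$ in $S$.

An item $x\in S$ is *large* in $S$ if $w_x>m(S)$, and *small* otherwise. It *dominates* $S$ if $w(S\setminus\{x\})\le\epsilon w(S)$. A dominating item is large, is not in the light child, and dominates every later node that contains it. Let $S^\circ$ be $S$ with its dominating item removed, if it has one. Define
$$R(S)=w(S^\circ),\qquad\beta(S)=R(S)/m(S)\ge1.$$
We call $\beta(S)$ the *imbalance* of $S$.

**Lemma 1:** *Let $S$ be a node and $T$ any policy.*

*(a) At most one item $x$ is large in $S$, and it satisfies $w(S\setminus\{x\})\le N(T,x)\,m(S)$.*

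*(b) For every real $j\ge0$, we have $w(\{x\in S^\circ:N(T,x)\le j\})\le j\,m(S)/\epsilon$.*

*Proof.* For each question, fix a majority answer, so that the items of $S$ giving the other answer weigh at most $m(S)$. Follow the majority answers in $T$ to a leaf $z$. At each step, at most $m(S)$ of the weight of $S$ leaves this path. Hence $w(S\setminus\{z\})\le N(T,z)m(S)$. A large item gives only majority answers, so it equals $z$. This proves (a).

An item $x\ne z$ with $N(T,x)\le j$ leaves the path within its first $j$ steps. So if $z$ is not in the set in (b), that set weighs at most $jm(S)$. If $z$ is in the set, then $z$ does not dominate $S$, and $\epsilon w(S)<w(S\setminus\{z\})\le jm(S)$. ∎

**Lemma 2:** *Let $x$ be an item, and write $\ln_+=\max\{\ln,0\}$.*

*(a) For any policy $T$ and $k=N(T,x)$, the number of nodes dominated by $x$ is at most*
$$\Big(k-\frac12\Big)\ln_+\frac{2\epsilon w_x}{k\,w_{\min}}+2k.$$

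*(b) $\sum_{S:\,x\in S^\circ}1/\beta(S)\le2\ln(eW/w_x)$.*

*Proof.* (a) At the first node dominated by $x$, we have $R\le2\epsilon w_x$. By Lemma 1(a), each subsequent question lowers $R$ by at least $\max\{R/k,w_{\min}\}$. Since $1-1/k\le e^{-1/(k-1/2)}$, at most $1+(k-\frac12)\ln_+\frac{2\epsilon w_x}{kw_{\min}}$ of these nodes have $R>kw_{\min}$. At most $k$ have $R\le kw_{\min}$.

(b) The nodes with $x\in S^\circ$ form an initial segment of the path to $x$. Let $S$ and $S'$ be consecutive nodes in this segment. If $S$ has no dominating item, or if that item lies in $S'$, then $R(S')\le R(S)-m(S)$. Otherwise, $R(S')\le w(S')\le R(S)\le\epsilon w(S)$. Since $\epsilon\le1/e$ and $\beta(S)\geq 1$, both cases give
$$w(S')R(S')\le e^{-1/\beta(S)}\,w(S)R(S).$$
The product $w(S)R(S)$ stays in $[w_x^2,W^2]$, and the last node contributes at most $1$ to the sum. The sum is therefore at most $1+2\ln(W/w_x)$. ∎

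**Lemma 3:** *There is a constant $c_\epsilon$ such that, for all policies $T,T'$ and all $J>0$,*
$$\sum_Sm(S)\min\{\beta(S),J\}\le c_\epsilon\sum_yw_y\ln\frac W{w_y}\;f\big(\min\{N(T,y),N(T',y),J\}\big).$$

*Proof.* Let $h_y=\min\{N(T,y),N(T',y)\}$. Fix $k>0$, set $\bar k=\max\{k,2\}$, and mark the nodes with $\beta(S)\ge k$. Each marked node has $m(S)\le w(S)/\bar k$.

Call a marked node a *head* if it has no marked proper ancestor, or if it is contained in the light child of its nearest marked proper ancestor. Assign each marked node to the nearest head at or above it. If one marked node is contained in the light child of another, the two have different heads. Hence the nodes assigned to a head $S_0$ have disjoint light children. These children lie in $S_0^\circ$, so their total weight is at most $R(S_0)$.

The small items of $S_0$ lie in $S_0^\circ$ and weigh at least $\epsilon R(S_0)$. Indeed, they make up all of $S_0^\circ$ unless there is a large item that does not dominate, and in that case they weigh more than $\epsilon w(S_0)$. By Lemma 1(b), applied to $T$ and $T'$, those with $h_y\le\epsilon^2k/4$ weigh at most $\epsilon km(S_0)/2\le\epsilon R(S_0)/2$. Therefore
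$$R(S_0)\le\frac2\epsilon\,w\big(\{y\text{ small in }S_0:\ h_y>\epsilon^2k/4\}\big).$$

Suppose $y$ is small in $i\ge1$ heads. These heads are nested, and each weighs at most $1/\bar k$ times the previous one. Also, $w_y$ is at most $1/\bar k$ times the weight of the last. So $w_y\le W/\bar k^{\,i}$. Summing over heads gives
$$\sum_{S:\,\beta(S)\ge k}m(S)\le\frac{2}{\epsilon\ln\bar k}\sum_{y:\,h_y>\epsilon^2k/4}w_y\ln\frac W{w_y}.$$
Integrate over $0<k<J$. The lemma follows because $\int_0^udk/\ln\bar k=O(f(u))$, and $f(\lambda u)\le\lambda f(u)$ for $\lambda\ge1$. ∎

### 4.2 Proof of Theorem 1 for large collections

We prove (b) and (c), which include (a) for $M\ge M_0$. Constants $c$ depend only on $A$ and may change from line to line. We increase $M_0$ finitely many times. If $C\ge D$, every $r_t$ is nonpositive, so we assume $C<D$.

**Step 1: The estimated weights.** Fix $t\ge1$, let $w$ be the weights in interaction $t$, and define the deterministic quantities
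$$\mu_x=1+t\pi^*_x+\gamma t,\qquad s_x=\ln\frac{e\,\mu(\Phi)}{\mu_x}\ge1,\qquad\Lambda=\max_xs_x.$$
The distribution $\mu/\mu(\Phi)$ is a mixture of $\pi^*$ and the uniform distribution. Its smallest entry lies in $[\pi^*_{\min},1/M]$, and is at least $1/(M^2+M)$ when $\gamma=M^{-2}$. Hence, in both (b) and (c),
$$\ln M\le\Lambda\le\min\{C,\ \ln(e(M+2t))\}.\tag{2}$$

Let $\xi_x=\max\{w_x/\mu_x,\ \mu_x/w_x\}$ and $\zeta=\max\{1,\max_x\mu_x/w_x\}$. We claim that
$$\mathbb E\,\xi_x^3\le c,\qquad\mathbb E\,\zeta^2\le c\ln^2M.\tag{3}$$
Adding $\gamma t$ to both $w_x$ and $\mu_x$ moves their ratio toward $1$, so it suffices to check this for $\gamma=0$. By stability, $n_x$ lies stochastically between $\mathrm{Bin}(t,\pi^*_x/A)$ and $\mathrm{Bin}(t,\min\{1,A\pi^*_x\})$. The upper comparison gives $\mathbb Ew_x^3\le c\mu_x^3$.

For the other direction, let $u\ge2A^2$. If $\mu_x/w_x>u$, then $1+n_x<(A/u)(1+t\pi^*_x)$. This forces $t\pi^*_x\ge u/(2A)$ and $n_x<t\pi^*_x/(2A)$. The Chernoff bound gives
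$$\mathbb P(\mu_x/w_x>u)\le e^{-u/(16A^2)}.$$
Integrating, with a union bound for $\zeta$, proves (3).

We need two consequences. First, $W\le A\mu(\Phi)$, so
$$\ln(eW/w_x)\le s_x+\ln(A\xi_x)\le A\xi_xs_x.\tag{4}$$
Second, let $Z=\max_x(w_x/w_{\min})\,e^{s_x/2-\Lambda}$. Since $w_x/w_{\min}\le\zeta\xi_xe^{\Lambda-s_x}$, we have $Z\le\zeta\big(\sum_x\xi_x^2e^{-s_x}\big)^{1/2}$. As $\sum_xe^{-s_x}=1/e$, the Cauchy–Schwarz inequality and (3) give $\mathbb EZ\le c\Lambda$. We now fix $\epsilon\le1/3$, depending only on $A$, so that
$$v:=8e^4\epsilon Z/\Lambda\qquad\text{satisfies}\qquad\mathbb Ev\le\frac1{8A^2}.$$

**Step 2: Nodes dominated by the target.** Fix a number $\Delta\in[0,C-\Lambda]$, to be chosen in Step 5, and put $\sigma_x=s_x+\Delta\le C$. Let $k_x$ be the depth of $x$ in a policy that is optimal for $\nu_t$. The definitions of $Z$ and $v$, together with $\ln u\le u$, give
$$\ln\frac{2\epsilon w_x}{k_xw_{\min}}\le\Lambda-\frac{s_x}2+\frac{\Lambda}{4k_x}-4+v.$$
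By Lemma 2(a) and $k_x/2\le k_x-\frac12\le k_x$, the number of nodes dominated by $x$ is at most
$$k_x\Lambda-\frac\Lambda4-\frac{k_xs_x}4+k_xv\ \le\ Ck_x-\frac\Lambda4-\frac{k_x\sigma_x}4+k_xv.\tag{5}$$
This also holds when the logarithm is negative. The count is then at most $2k_x$, and the left side of (5) is at least $k_x\Lambda/2\ge2k_x$ for $M\ge M_0$.

The right side of (5) is at least $Ck_x/2$. So if $k_x\ge2D/C$, it bounds the whole of $N(T_t,x)$. The questions not yet counted are measured by
$$X=\sum_{x:\,k_x<2D/C}\pi^*_x\,\big|\{S:x\in S^\circ\}\big|.$$

Define
$$H_t=\min_T\sum_x\pi^*_x\sigma_xN(T,x)\ge1,$$
and let $\kappa_x$ be the depths in a minimizing policy. Unlike $k_x$, these depths are deterministic. Stability gives $\sum_x\nu_t(x)k_x\sigma_x\ge H_t/A$ and $\sum_x\nu_t(x)k_x\le\sum_x\nu_t(x)\kappa_x\le AH_t$. Averaging (5), we obtain
$$r_t\le-\frac\Lambda4-\frac{H_t}{8A}+A\,\mathbb EX.\tag{6}$$

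**Step 3: The remaining nodes.** For a parameter $a>0$, define
$$b_x=a\kappa_x\xi_x^2,\qquad g_x=\Delta+\ln\frac{eW}{w_x},\qquad J=\frac{2D}{\epsilon(\Delta+\ln D)}.$$
By (2), $\Delta+\ln D\le C<D$, so $J\ge2D/(\epsilon C)\ge1$. We claim that
$$X\le2\sum_x\pi^*_xb_xg_x+\frac{2}{\epsilon at}\sum_Sm(S)\min\{\beta(S),J\}.\tag{7}$$

If $2b_xg_x\ge D$, the first sum pays for all nodes containing $x$. For any other $x$, Lemma 2(b) shows that it pays for all nodes with $x\in S^\circ$ and $\beta(S)\le b_x$. Thus each unpaid pair $(x,S)$ satisfies
$$x\in S^\circ,\qquad k_x<2D/C,\qquad2b_xg_x<D,\qquad b_x<\beta(S).$$
Such a pair also has $b_x\le J$:

- Suppose $x$ is large in $S$. Since $x$ does not dominate $S$, Lemma 1(a) gives $\epsilon w(S)<k_xm(S)$. Hence $b_x<\beta(S)<2D/(\epsilon C)\le J$.
- Suppose $x$ is small in $S$. Then $W/w_x\ge\beta(S)>b_x$. If $b_x>\sqrt D$, it follows that $b_x\ln D\le2b_xg_x<D$. If $b_x\le\sqrt D$, then $b_x\ln D\le D$ holds directly. Also $b_x\Delta\le b_xg_x<D$. Hence $b_x(\Delta+\ln D)\le2D$, and $b_x\le J$.

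Now fix $S$ and put $j=\min\{\beta(S),J\}/a$. Every item unpaid at $S$ has $\kappa_x\xi_x^2\le j$. Therefore $\kappa_x\le j$ and $t\pi^*_x\le\xi_xw_x\le w_x\sqrt{j/\kappa_x}$. Writing $\kappa_x^{-1/2}=j^{-1/2}+\frac12\int_{\kappa_x}^ju^{-3/2}du$ and applying Lemma 1(b), we get
$$\sum_{x\text{ unpaid at }S}t\pi^*_x\ \le\ \sqrt j\sum_{x\in S^\circ:\,\kappa_x\le j}\frac{w_x}{\sqrt{\kappa_x}}\ \le\ \frac{2j\,m(S)}{\epsilon}.$$
Summing over $S$ proves (7).

**Step 4: The regret in one interaction.** By (4), $b_xg_x\le Aa\kappa_x\sigma_x\xi_x^3$. By (3), the first term of (7) therefore has expectation at most $caH_t$.

For the second term, apply Lemma 3 to the policy with depths $\kappa$ and to a policy $T'$ that is optimal for the uniform distribution. By (3) and (4),
$$\mathbb E\big[w_y\ln(W/w_y)\big]\le c\,(t\pi^*_y+1+\gamma t)\,s_y.$$
Since $f(u)\le(1+u/U)f(U)$, we have $\sum_yf(\min\{N(T',y),J\})\le2Mf(\min\{U,J\})$. Put
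$$B_t=M\Lambda\,f(\min\{U,J\}),$$
and notice that $\gamma B_t\le\Lambda f(M)/M\le\Lambda/\ln M$. Then (6) becomes
$$r_t\le-\frac\Lambda4-\frac{H_t}{8A}+c_1aH_t+\frac{c_1}a\Big[\sum_y\pi^*_ys_yf(\kappa_y)+\frac{\Lambda}{\ln M}+\frac{B_t}t\Big],\tag{8}$$
where $c_1$ depends only on $A$.

Let $a_0=1/(24Ac_1)$. Since $f(u)/u\to0$, there is a constant $\kappa_0$ such that $f(u)\le a_0^2u$ for $u>\kappa_0$. A binary tree has at most $2^{\kappa_0}$ leaves of depth at most $\kappa_0$. Moreover, every item satisfies
$$\pi^*_ys_y\le\pi^*_y\ln(e/\pi^*_y)+\ln(2+M/t)\le2+M/t.$$
Hence, for a constant $c_2$,
$$\sum_y\pi^*_ys_yf(\kappa_y)\le a_0^2H_t+c_2(2+M/t).$$

Recall that $\Lambda\ge\ln M$ and $B_t\ge f(1)M\ln M$. We can therefore take $M_0$ so large that $(c_1/a_0)(2c_2+\Lambda/\ln M)\le\Lambda/4$ and $c_2M\le B_t$. For all $a\ge a_0$, (8) then gives
$$r_t\le c_1\Big[(a-2a_0)H_t+\frac{2B_t}{at}\Big].$$
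Choosing $a=\max\{a_0,\sqrt{2B_t/(tH_t)}\}$ yields
$$r_t\le2c_1\max\Big\{0,\ \sqrt{2B_tH_t/t}-a_0H_t\Big\}.\tag{9}$$

**Step 5: Summing over interactions.** For $t>M^3$, take $\Delta=0$. Here $H_t\ge1$ and $B_t\le M^2\ln(e(M+2t))$, so the right side of (9) is zero once $M_0$ is large enough.

For $1\le t\le M^3$, (2) gives $\Lambda\le\min\{C,4\ln M\}$. We may therefore take $\Delta=\max\{0,C-4\ln M\}$ for all these $t$. Then
$$\Delta+\ln D\ge\frac{\ln D}{4\ln M}(\Delta+4\ln M)\ge\frac{C\ln D}{4\ln M},$$
and so $B_t\le cB$.

If the right side of (9) is positive for some $t$ in this range, let $t'$ be the last such $t$. Then $t'H_{t'}\le cB$. For $t\le t'$, the value of $\sigma_x$ at time $t$ exceeds its value at time $t'$ by at most $\ln(t'/t)$. Since $\sigma_x\ge1$, this gives $H_t\le(1+\ln(t'/t))H_{t'}$. Consequently,
$$\sum_{t\ge1}\max\{r_t,0\}\le c\sqrt{BH_{t'}}\sum_{t=1}^{t'}\sqrt{\frac{1+\ln(t'/t)}t}\le c\sqrt{B\,t'H_{t'}}\le cB.$$
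Finally, $C<D$ implies $B\ge f(1)M\ln M$, so $r_0\le D\le cB$. This proves (b) and (c). ∎

### 4.3 Proof of Theorem 1 for small collections

The next lemma uses a weighted form of the pair-charging argument of Adler and Heeringa [1].

**Lemma 4:** *In the i.i.d. model with $\gamma=0$ and any Dirichlet prior, for every $\tau$,*
$$\mathbf{Reg}(\tau,L)\le D\Big(1+\frac{20\,\alpha(\Phi)L+1200\,L^2\ln(2eM)}{\pi^*_{\min}}\Big).$$

*Proof.* We first show that the greedy tree for a positive distribution $p$ has $p$-cost at most $\ln\frac{e}{2p_{\min}}\cdot\mathrm{OPT}(p)$.

For $x\ne y$, let $S_{xy}$ be the greedy node that separates $x$ from $y$, with children $S^+$ and $S^-$. Put $c_{xy}=1/p(S^+)+1/p(S^-)$. The greedy cost is $\sum_Sp(S)=\sum_{\{x,y\}}p_xp_yc_{xy}$.

Let $V$ be an internal node of an optimal tree, with children $V^\pm$ of probabilities $p^\pm$. For $x\in V^+$ and $y\in V^-$, the question at $V$ splits $S_{xy}$ no more evenly than the greedy question does. Hence
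$$c_{xy}\le\frac1{p(S_{xy}\cap V^+)}+\frac1{p(S_{xy}\cap V^-)}.$$
For fixed $x$, the sets $S_{xy}$ are nested. Order $V^-$ as $y_1,y_2,\dots$ by increasing $S_{xy}$. Then
$$\sum_{y\in V^-}\frac{p_y}{p(S_{xy}\cap V^-)}\le\sum_i\frac{p_{y_i}}{p_{y_1}+\dots+p_{y_i}}\le\ln\frac{ep^-}{p_{\min}}.$$
By symmetry, the pairs separated at $V$ contribute at most
$$p^+\ln\frac{ep^-}{p_{\min}}+p^-\ln\frac{ep^+}{p_{\min}}\le p(V)\ln\frac{e}{2p_{\min}},$$
where we used concavity and $2p^+p^-/p(V)\le1/2$. Summing over $V$ proves the claim.

Now let $p=w/W$ and $\theta=1/(10L)$. Call interaction $t$ *good* if $|p_x/\pi^*_x-1|\le\theta$ for all $x$. In a good interaction, the $\pi^*$-cost of $T_t$ is at most
$$\frac{1+\theta}{1-\theta}\big(L-\ln2-\ln(1-\theta)\big)\,\mathrm{OPT}(\pi^*)\le L\cdot\mathrm{OPT}(\pi^*).$$
For $t\ge20\alpha(\Phi)L/\pi^*_{\min}$, we have $|p_x-n_x/t|\le\alpha(\Phi)/t\le\theta\pi^*_x/2$. By the Chernoff bound, such an interaction fails to be good with probability at most $\min\{1,\,2Me^{-t\pi^*_{\min}/(1200L^2)}\}$. These probabilities sum to at most $1200L^2\ln(2eM)/\pi^*_{\min}$. Each earlier interaction, and each interaction that is not good, costs at most $D$. ∎

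To finish Theorem 1(a), let $M<M_0$. As before, we may assume $C<D$. Then $L<M_0$, so $\pi^*_{\min}>e^{-M_0}$, and also $\alpha(\Phi)\le AM_0$. Lemma 4 bounds $\mathbf{Reg}(\tau,C)\le\mathbf{Reg}(\tau,L)$ by a constant depending only on $A$. Since $B\ge1$, this proves (1). ∎

### 4.4 Proof of Theorem 2

(a) An item is a pair consisting of a *block* in $\{0,1\}^\ell$ and an *index* in $\{1,\dots,d\}$. The pool contains the $\ell$ bits of the block and the $d$ questions "is the index equal to $i$?". Put
$$k=\lfloor d/(20C)\rfloor\ge\ell+1,\qquad\lambda=Me^{1-C}\le1/d.$$

Independently for each block, fill $k$ *slots* with distinct, uniformly random indices. With probability $1-\lambda$, the user chooses the item in a uniformly random slot among all $2^\ell k$ slots. Otherwise, the user chooses a uniformly random item. This defines a random $\pi^*$ with $\pi^*_{\min}=\lambda/M$, so $L=C$. Asking for the block, then its $k$ indices, and then the other indices shows that
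$$\mathrm{OPT}(\pi^*)\le\ell+k+\lambda d\le2k\le\frac d{10C}.$$

We may tell the learner in each interaction which slot, if any, was chosen, since this only helps it. For $t\le2^\ell k/2$, with probability at least $(1-\lambda)/2$ the user chooses a slot not chosen before. Its index is then conditionally uniform on at least $d-k$ values, and identifying it takes at least $(d-k-1)/2$ questions on average.

Since $d\ge20$ and $k\le d/20$, the expected cost of interaction $t$ is at least $d/5$. Its scaled regret, averaged over $\pi^*$, is therefore at least $d/10$. For $\tau=\lfloor2^\ell k/2\rfloor$, the average cumulative regret is at least $Mk/20\ge Md/(800C)$, and some $\pi^*$ attains at least the average.

(b) We adapt the standard bad example for greedy set cover. For large $k$, the items are one special item and the cells of a grid with $k^2$ rows and $k$ columns. The questions test membership in a row or a column, and the special item answers no to all of them. The grid has total probability $1/k^2$. Row $i$ has probability proportional to $(1-\frac1{k-1})^i$, spread evenly over its cells. Thus $L=k+O(\ln k)$. Asking the columns first and then the rows gives $\mathrm{OPT}(\pi^*)\le k+1$.

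Consider the greedy path to the special item under $\pi^*$. The first remaining row is the heaviest row and holds more than a $1/(k-1)$ fraction of the remaining grid weight, while each column holds a $1/k$ fraction. So the greedy rule asks all $k^2$ row questions.

These comparisons are strict. By the law of large numbers, Algorithm 1 almost surely follows the same path for all large $t$. Its cost per interaction is then at least $k^2-1\ge(k-1)\mathrm{OPT}(\pi^*)$. For large $k$, we have $k-1>(1-\eta)L$, so the regret is linear. ∎

## 5 Future work

Three questions remain. The first is to close the gap of $(\ln M/\ln D)^2$ between Theorems 1 and 2 for pools with $M^{o(1)}$ questions. The second is to prove Theorem 1 with moderate constants and a good dependence on $A$. The third is to extend it to multi-way questions, where the majority-path argument needs a suitable greedy rule.

## References

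[1] Micah Adler and Brent Heeringa. Approximating optimal binary decision trees. *Algorithmica*, 62:1112–1121, 2012.

[2] Venkatesan Chakaravarthy, Vinayaka Pandit, Sambuddha Roy, Pranjal Awasthi, and Mukesh Mohania. Decision trees for entity identification: Approximation algorithms and hardness results. *ACM Transactions on Algorithms*, 7(2):15, 2011.

[3] Nguyen Viet Cuong, Nan Ye, and Wee Sun Lee. Robustness of Bayesian pool-based active learning against prior misspecification. In *AAAI Conference on Artificial Intelligence*, 2016.

[4] Sanjoy Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, pages 337–344, 2005.

[5] Pahan Dewasurendra. Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.

[6] Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

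[7] Ruitong Huang, Tor Lattimore, András György, and Csaba Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.

[8] Sham Kakade, Adam Kalai, and Katrina Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3):1088–1106, 2009.

[9] S. Rao Kosaraju, Teresa Przytycka, and Ryan Borgstrom. On an optimal split tree problem. In *Workshop on Algorithms and Data Structures*, pages 157–168, 1999.

[10] Ray Li, Percy Liang, and Stephen Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[11] Feng Nan and Venkatesh Saligrama. Comments on the proof of adaptive submodular function minimization. arXiv preprint, 2017.

[12] Petr Slavík. A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 25(2):237–254, 1997.

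[13] Zheng Wen, Branislav Kveton, and Sandilya Bhamidipati. Learning to discover: A Bayesian approach.

[14] Zheng Wen, Branislav Kveton, Brian Eriksson, and Sandilya Bhamidipati. Sequential Bayesian search. In *International Conference on Machine Learning*, PMLR 28(2):226–234, 2013.
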